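\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A universal limit theorem for empirical processes of multivariate Gaussian under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the distribution of the empirical process of a Gaussian vector with standard marginals, with no assumption on the correlation matrix. After division by its own size, the process is the sum of an explicit function of $K$ Gaussian factors and an independent Gaussian process, up to an error $O(K^{-c})$ in the supremum norm. The error bound depends neither on the dimension nor on the correlations. As consequences, every limit law has a L\'evy--Khintchine form, and we obtain a necessary and sufficient condition for the central limit theorem. The proof rests on a Dvoretzky--Kiefer--Wolfowitz inequality for the remainders of every order in the Hermite expansion, with the optimal rate and tail exponent.
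\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be standard normal variables with empirical distribution function $\widehat{F_n}$. When they are independent, two classical theorems describe $\widehat{F_n}-\Phi$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW} gives its tail,
$$\Prob\big(\sqrt n\sup_t|\widehat{F_n}(t)-\Phi(t)|\geq x\big)\leq Ce^{-2x^2},$$
and Donsker's theorem gives its limit law. We ask what replaces these theorems when the variables are only jointly Gaussian, with an arbitrary correlation matrix $(\rho_{ij})$.

The quantity $\E\sup_t|\widehat{F_n}(t)-\Phi(t)|$ is called the size of the process. Put $\delta^2=n^{-2}\sum_{i,j}|\rho_{ij}|$. Hou \cite{Hou} bounded the size by $C\delta^{2/3}$. Huo and Shimizu \cite{HS}, whose paper is our starting point, obtained polynomial tail bounds by chaining and improved this to $C\delta\log^{3/2}(2/\delta)$. (Their sum of correlations has to be read with absolute values.) The covariance calculations of Efron \cite{Efron} suggest that the true scale is $s/n$, where
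$$s^2=\sum_{i,j}(\rho_{ij}+\rho_{ij}^2).$$

The law of the process has been found under structural assumptions. Stationary sequences were treated by Dehling and Taqqu \cite{DT} under long memory, and by Cs\"org\H o and Mielniczuk \cite{CM} under short memory. Delattre and Roquain \cite{DR} proved a central limit theorem for triangular arrays whose squared off-diagonal correlations are negligible. They needed a further fourth-order condition, which they suspected to be unnecessary. For strong correlations, Fan, Han and Gu \cite{FHG} and Azriel and Schwartzman \cite{AS} approximated empirical proportions by their conditional means given the leading principal components. These are laws of large numbers, and they do not identify the fluctuation that is left over.

In this paper we show that one description is valid for all correlation matrices. For every $K\geq2$ there are a vector $W$ of at most $K$ linear combinations of the $X_i$, and an explicit Gaussian process $G$ independent of $W$, such that
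\begin{equation}\label{intro}
\E\sup_t\Big|\frac ns\Big(\widehat{F_n}(t)-\E[\widehat{F_n}(t)\mid W]\Big)-G(t)\Big|\leq CK^{-c}.
\end{equation}
Here $C,c>0$ are absolute constants (Theorem \ref{main}). The size is always of order $s/n$ (Corollary \ref{size}), so (\ref{intro}) bounds a relative error. It follows that the process is asymptotically Gaussian if and only if the largest eigenvalue of $(\rho_{ij})$ is $o(s)$, which confirms the suspicion of \cite{DR} (Corollary \ref{clt}). In general, every limit is the sum of a Gaussian process and an independent process given by a triplet of L\'evy--Khintchine type, and every normalized triplet occurs (Theorem \ref{limits}).

The main difficulty is uniformity in $t$. We handle it by a tail estimate of independent interest (Theorem \ref{tail}). If the terms of degree less than $k$ are removed from the Hermite expansion of $n\widehat{F_n}$, the supremum of the remainder exceeds $x(\sum_{i,j}|\rho_{ij}|^k)^{1/2}$ with probability at most $2\exp(-c_kx^{2/k})$. For $k=1$ this removes the logarithm in \cite{HS} and makes the tail Gaussian. For general $k$ it is a finite-sample form, for all Gaussian vectors, of the reduction principles known for stationary sequences \cite{DT,KS}.

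Several ideas are borrowed. Moment bounds through $k$-fold stochastic integrals appear in \cite{NN}, and the separation of strongly correlated indices in \cite{BS}. Both are used in \cite{MZ} for partial sums, under a bound on $\max_i\sum_j|\rho_{ij}|^k$. Our change of measure uses F\"ollmer's drift, as in \cite{Lehec}, and our chaining is a variant of Ossiander's \cite{Oss}. The Gaussian coupling combines Chatterjee's second-order Poincar\'e argument \cite{Cha} with the martingale embedding of \cite{EMZ}. For polynomials of fixed degree, related decompositions are due to Sevastyanov \cite{Sev} and to De and Servedio \cite{DS}.

\section{Notations}

We write $\gamma$, $\varphi$ and $\Phi$ for the standard normal law, density and distribution function. Norms of functions on $\R$ are taken in $L^p(\gamma)$, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

Let $\lambda_1\geq\dots\geq\lambda_D>0$ be the nonzero eigenvalues of $(\rho_{ij})$. We represent $X_i=\ip{v_i}{g}$, where $g$ is standard Gaussian in $\R^D$ and the $v_i$ are unit vectors with
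$$\sum_iv_i\otimes v_i=\mathrm{diag}(\lambda_1,\dots,\lambda_D).$$
Thus the coordinates $g_r=\ip{e_r}{g}$ are the normalized principal components. We enlarge the probability space when needed, and assume $g=B_1$ for a Brownian motion $B$.

\begin{definition}[Correlation Sums]
For $k\geq1$, put
$$\Delta_k=\sum_{i,j}|\rho_{ij}|^k,\qquad \Gamma_k=\sum_{i,j}\rho_{ij}^k=\Big|\sum_iv_i^{\otimes k}\Big|^2,\qquad s^2=\Gamma_1+\Gamma_2.$$
\end{definition}

Note that $\Gamma_k\leq s^2$ for all $k$, and $\sum_r\lambda_r^2=\Gamma_2\leq s^2$.

\begin{definition}[Normalized Empirical Process]
For $f\in L^2(\gamma)$ and $t\in\R$, put
$$Z(f)=\frac1s\sum_{i=1}^n\big(f(X_i)-\gamma(f)\big),\qquad Z(t)=Z(1_{(-\infty,t]})=\frac ns\big(\widehat{F_n}(t)-\Phi(t)\big).$$
\end{definition}

\begin{definition}[Hermite Remainders]
Let $H_j=(-1)^j\varphi^{(j)}/(\sqrt{j!}\,\varphi)$ and $\hat f(j)=\gamma(fH_j)$. For $A\subset\{1,\dots,n\}$, put
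$$S_k^A(f)=\sum_{i\in A}\Big(f(X_i)-\sum_{j<k}\hat f(j)H_j(X_i)\Big).$$
We omit $A$ when it contains all indices.
\end{definition}

\begin{definition}[Bracketing Exponent]
A countable family $F$ of Borel functions $\R\to[0,1]$ has bracketing exponent $V$ if, for each $0<\delta\leq1$, it is covered by at most $(2/\delta)^V$ sets $\{f:f^-\leq f\leq f^+\}$ with $0\leq f^-\leq f^+\leq1$ and $\gamma(f^+-f^-)\leq\delta$.
\end{definition}

The indicators $1_{(-\infty,t]}$ have exponent $1$, with brackets given by quantiles. By right continuity, suprema over $t$ may be restricted to rational $t$.

\section{Properties of Hermite Polynomials}

We need three properties. The first is classical \cite[Chapters 1--2]{NP}, and the other two are proved in the appendix.

\begin{theorem}\label{pro1}
The $H_j$ form an orthonormal basis of $L^2(\gamma)$. For $j\geq1$, the $j$th coefficient of $1_{(-\infty,t]}$ is $c_j(t)=-\varphi(t)H_{j-1}(t)/\sqrt j$. There are linear isometries $I_j$ from symmetric $j$-tensors into $L^2(\Prob)$, with mutually orthogonal ranges, such that $I_j(v^{\otimes j})=H_j(\ip vg)$ when $|v|=1$. For $p\geq1$ and any orthogonal projection $Q$,
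$$\|I_j(T)\|_p\leq p^{j/2}|T|,\qquad \E[I_j(T)\mid Qg]=I_j(Q^{\otimes j}T).$$
\end{theorem}

In particular, as in \cite[Lemma 4.1]{HS},
\begin{equation}\label{var}
\E Z(f)^2=s^{-2}\sum_{j\geq1}\hat f(j)^2\Gamma_j\leq\|f\|_2^2.
\end{equation}

For bounded Borel $f$ and $0\leq t<1$, let $f^{(j)}(t,x)$ be the $j$th derivative in $x$ of $\int f(x+\sqrt{1-t}\,y)\,d\gamma(y)$. For $j\geq 1$ put $w_j(t)=(1-t)^{j-1}/(j-1)!$.

\begin{theorem}\label{pro2}
Let $|f|\leq1$, $k\geq1$, and let $\beta$ be a real Brownian motion. Then
$$\Theta(\beta)=\int_0^1f^{(k)}(t,\beta_t)^2w_k(t)\,dt$$
satisfies $\E\Theta^q\leq q!\,\|f\|_2^2$ for all integers $q\geq1$. In particular $\E e^{\Theta/2}\leq2$.
\end{theorem}

\begin{theorem}\label{pro3}
For every positive semidefinite matrix $M$ and every $k\geq1$,
$$\sum_i\ip{Mv_i}{v_i}^{k/2}\leq C_k(\tr M)^{k/2}\sqrt{\Delta_k}.$$
\end{theorem}

\section{Tail Estimate for Hermite Remainders under General Dependence}

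In this section $k\geq1$ is fixed, and constants depend only on $k$ and on the bracketing exponent $V$. We write $d_i=\sum_j|\rho_{ij}|^k$, so that $d_i\geq1$ and $\sum_id_i=\Delta_k$. We use three known inequalities.

\begin{enumerate}
\item[(A)] (Burkholder--Davis--Gundy; see \cite{KSz}.) A continuous local martingale $M$ in a separable Hilbert space, with $M_0=0$, satisfies $\|M_1\|_q\leq Cq\|\langle M\rangle_1^{1/2}\|_q$ for $q\geq1$.
\item[(B)] (\cite[Proposition 1]{Lehec}, in dual form.) Let $\beta$ be a Brownian motion and $u$ a progressive process in a common filtration. For every Borel function $\psi\geq0$ on path space,
$$\E\psi\Big(\beta+\int_0^\cdot u\,dt\Big)\leq\log\E e^{\psi(\beta)}+\frac12\E\int_0^1u^2\,dt.$$
\item[(C)] (Gaussian Brascamp--Lieb inequality \cite[Theorem 1]{CDP}.) If finitely many unit vectors $u_a$ have a Gram matrix of norm at most $2$, and the $\psi_a\geq0$ are Borel functions on path space, then
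$$\E\prod_a\psi_a(\ip{u_a}{B})\leq\prod_a\|\psi_a(\ip{u_a}{B})\|_2.$$
\end{enumerate}
In \cite{CDP}, (C) is proved for finite-dimensional Gaussian vectors. The form above follows by conditioning each $\psi_a$ on the dyadic increments of its argument and applying Fatou's lemma.

We begin with a representation of $S_k^A(f)$ for $|f|\leq1$. Define
$$U_k(t)=\sum_{i\in A}f^{(k)}(t,\ip{v_i}{B_t})\,v_i^{\otimes k},\qquad U_j(t)=\int_0^tU_{j+1}\,dB\quad(0\leq j<k),$$
where each integration contracts one tensor index. It\^o's formula gives $df^{(j)}(t,\beta_t)=f^{(j+1)}(t,\beta_t)\,d\beta_t$. Also $f^{(j)}(0,0)=\sqrt{j!}\,\hat f(j)$, and the $j$-fold iterated integral of $1$ is $H_j(\beta_1)/\sqrt{j!}$. Iterating $k$ times, we get $U_0(1)=S_k^A(f)$.

Put $L_0=|S_k^A(f)|$ and $L_j^2=\int_0^1|U_j|^2w_j\,dt$ for $1\leq j\leq k$. For each $0\leq j<k$ there is an operator-valued integrand $\Psi_j$ such that
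\begin{equation}\label{ladder}
L_j=\Big|\int_0^1\Psi_j\,dB\Big|,\qquad\int_0^1\|\Psi_j\|_{HS}^2\,dt=L_{j+1}^2.
\end{equation}
Indeed, take $\Psi_0=U_1$. For $j\geq1$, regard $U_j$ as an element of the tensor-valued space $L^2(w_j\,dt)$, take $\Psi_j(r)=1_{(r,1)}U_{j+1}(r)$, and use $\int_r^1w_j=w_{j+1}(r)$. Finally, put $\Theta_i=\Theta(\ip{v_i}{B})$. The inequality $\sum_{i,j}x_ix_j\rho_{ij}^k\leq\sum_id_ix_i^2$ gives
\begin{equation}\label{top}
L_k^2\leq\Xi:=\sum_{i\in A}d_i\Theta_i.
\end{equation}

\begin{lemma}\label{one}
For $|f|\leq1$, $p\geq1$ and any $A$, we have $\|S_k^A(f)\|_p\leq Cp^{k/2}\sqrt{\Delta_k}$.
\end{lemma}

\begin{proof}
Passing to a subvector decreases $\Delta_k$, so it suffices to treat $S_k(f)$. Let $\Omega_0\in\sigma(B)$ have probability at least $e^{-p}$. Let $\widetilde\Prob$ have density $\frac12(1+1_{\Omega_0}/\Prob(\Omega_0))$, which lies in $[\frac12,e^p]$. By martingale representation and Girsanov's theorem, there is a progressive process $u$ such that $\widetilde B=B-\int_0^\cdot u\,dt$ is a $\widetilde\Prob$-Brownian motion and
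$$\log\frac{d\widetilde\Prob}{d\Prob}=\int_0^1u\,d\widetilde B+\frac{\alpha^2}2\leq p,\qquad\alpha^2=\int_0^1|u|^2dt.$$
Since $\widetilde\E\exp(-\frac12\int_0^1u\,d\widetilde B-\alpha^2/8)\leq1$, it follows that $\widetilde\E e^{\alpha^2/8}\leq e^{p/2}$. Hence $\|\alpha\|_{L^{2k}(\widetilde\Prob)}\leq C\sqrt p$.

We split the indices according to how much the drift affects them. Let
$$M=\widetilde\E\int_0^1u\otimes u\,dt,\qquad A=\{i:\ip{Mv_i}{v_i}\leq1\}.$$
As $\tr M\leq Cp$, Theorem \ref{pro3} gives $|A^c|\leq Cp^{k/2}\sqrt{\Delta_k}$. The $i$th summand of $S_k(f)$ is bounded by $C(1+|X_i|^k)$. Moreover $X_i=\ip{v_i}{\widetilde B_1}+\ip{v_i}{h}$, where $h=\int_0^1u\,dt$ satisfies $|h|\leq\alpha$. Applying Theorem \ref{pro3} to $h\otimes h$, we obtain
$$\widetilde\E|S_k^{A^c}(f)|\leq C|A^c|+C\,\widetilde\E\sum_i|\ip{v_i}{h}|^k\leq Cp^{k/2}\sqrt{\Delta_k}.$$

For $i\in A$, inequality (B) and Theorem \ref{pro2} give $\widetilde\E\Theta_i\leq2\log2+1\leq3$. So $\widetilde\E L_k^2\leq3\Delta_k$ by (\ref{top}). By (\ref{ladder}),
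$$L_j\leq\Big|\int_0^1\Psi_j\,d\widetilde B\Big|+\alpha L_{j+1}.$$
Put $1/r_j=1-j/(2k)$. Then (A) and H\"older's inequality yield
$$\|L_j\|_{L^{r_j}(\widetilde\Prob)}\leq C\sqrt p\,\|L_{j+1}\|_{L^{r_{j+1}}(\widetilde\Prob)}.$$
Since $r_0=1$ and $r_k=2$, we get $\widetilde\E|S_k^A(f)|\leq Cp^{k/2}\sqrt{\Delta_k}$.

Altogether $\widetilde\E|S_k(f)|\leq C_0p^{k/2}\sqrt{\Delta_k}$, while $\widetilde\Prob(\Omega_0)\geq\frac12$. The event $\{|S_k(f)|>2C_0p^{k/2}\sqrt{\Delta_k}\}$ therefore cannot serve as $\Omega_0$, so its probability is less than $e^{-p}$. This holds for all $p\geq1$, and integration gives the moment bound.
\end{proof}

The next lemma has a worse dependence on the order of the moment, but it gains when $f$ and the row sums are small.

\begin{lemma}\label{small}
Suppose that $|f|\leq1$ and $d_i\leq\theta$ for all $i\in A$. For integers $q\geq2$,
$$\|S_k^A(f)\|_q\leq Cq^{2k+1}\big(\|f\|_2^{1/4}\sqrt{\Delta_k}+\theta\big).$$
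\end{lemma}

\begin{proof}
By (A), (\ref{ladder}) and (\ref{top}), $\|S_k^A(f)\|_q\leq(Cq)^k\|\Xi\|_q^{1/2}$. Call $i$ and $j$ neighbours if $|\rho_{ij}|>1/q$. An index in $A$ has at most $q^k\theta$ neighbours, itself included. So the sum of $d_j$ over its neighbours $j\in A$ is at most $q^k\theta^2$.

For $(i_1,\dots,i_q)\in A^q$, choose a maximal set $J\subset\{1,\dots,q\}$ such that $i_a$ and $i_b$ are not neighbours for distinct $a,b\in J$. The Gram matrix of $(v_{i_a})_{a\in J}$ has norm at most $2$. By the Cauchy--Schwarz inequality, (C), H\"older's inequality and Theorem \ref{pro2},
\begin{align*}
\E\prod_{a=1}^q\Theta_{i_a}&\leq\Big(\E\prod_{a\in J}\Theta_{i_a}^2\Big)^{1/2}\Big(\E\prod_{a\notin J}\Theta_{i_a}^2\Big)^{1/2}\\
&\leq\|\Theta\|_4^{|J|}\|\Theta\|_{2q}^{q-|J|}\leq\big(3\|f\|_2^{1/2}\big)^{|J|}(2q)^{q-|J|}.
\end{align*}
Multiply by $\prod_ad_{i_a}$ and sum over the tuples with a given $J$. By maximality, each $i_a$ with $a\notin J$ is a neighbour of some $i_b$ with $b\in J$. The sum over such an index thus contributes at most $q^{k+1}\theta^2$. The sum over each remaining index contributes at most $\Delta_k$. Summing over $J$ gives
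$$\E\Xi^q\leq\big(3\|f\|_2^{1/2}\Delta_k+2q^{k+2}\theta^2\big)^q,$$
which proves the lemma.
\end{proof}

Now let $F$ have bracketing exponent $V$. For each $l\geq1$ fix a cover with $\delta=4^{-l}$, and let $[f_l^-,f_l^+]$ be a bracket of this cover containing $f$. Fix $\tau\geq\sqrt{\Delta_k}$ and put
$$A_l=\{i:d_i\leq2^{-l}\tau\},\qquad\text{so that}\quad|A_l^c|\leq2^l\tau.$$
We stop the chain of the $i$th observation at the level where $i$ leaves $A_l$.

The cost of stopping is controlled as follows. If $0\leq h\leq f_l^+-f_l^-$, then
\begin{equation}\label{coef}
|\hat h(j)|\leq\|h\|_{4/3}\|H_j\|_4\leq C2^{-3l/2}\qquad(j<k).
\end{equation}
For $A\subset A_l^c$ we have $0\leq\sum_{i\in A}(f-f_l^-)(X_i)\leq\sum_{i\in A}(f_l^+-f_l^-)(X_i)$. Applying (\ref{coef}) to both functions gives
\begin{equation}\label{stop}
|S_k^A(f-f_l^-)|\leq|S_k^A(f_l^+-f_l^-)|+R_l,\qquad\|R_l\|_p\leq Cp^{k/2}2^{-l/2}\tau,
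\end{equation}
where $R_l=C2^{-3l/2}\sum_{i\notin A_l}(1+|X_i|^k)$ does not depend on $f$.

\begin{lemma}\label{chain}
For every integer $l_0\geq1$,
$$\Big\|\sup_{f\in F}|S_k^{A_{l_0}}(f-f_{l_0}^-)|\Big\|_{2l_0}\leq C2^{-l_0/5}\tau.$$
\end{lemma}

\begin{proof}
The sets $A_l$ decrease and are eventually empty. Therefore
$$S_k^{A_{l_0}}(f-f_{l_0}^-)=\sum_{l\geq l_0}\Big(S_k^{A_l}(f_{l+1}^--f_l^-)+S_k^{A_l\setminus A_{l+1}}(f-f_{l+1}^-)\Big).$$
By (\ref{stop}), the absolute value of the $l$th term is at most
$$|S_k^{A_l}(f_{l+1}^--f_l^-)|+|S_k^{A_l\setminus A_{l+1}}(f_{l+1}^+-f_{l+1}^-)|+R_{l+1}.$$
As $f$ varies, at most $e^{Cl}$ functions occur here. Each is bounded by $1$ and has $L^2$ norm at most $2^{1-l}$. Apply Lemma \ref{small} with $q=2l$ and $\theta=2^{-l}\tau$. Taking the maximum of $e^{Cl}$ variables costs only a constant factor in $L^{2l}$. Hence the supremum of the $l$th term has $L^{2l}$ norm at most $Cl^{2k+1}2^{-l/4}\tau$. Summing over $l\geq l_0$ completes the proof.
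\end{proof}

\begin{theorem}\label{tail}
Let $F$ have bracketing exponent $V$. For every correlation matrix and all $p\geq1$, $x\geq0$,
$$\Big\|\sup_{f\in F}|S_k(f)|\Big\|_p\leq Cp^{k/2}\sqrt{\Delta_k},\qquad\Prob\Big(\sup_{f\in F}|S_k(f)|\geq x\sqrt{\Delta_k}\Big)\leq2e^{-cx^{2/k}},$$
where $C,c>0$ depend only on $k$ and $V$.
\end{theorem}

\begin{proof}
Take $\tau=\sqrt{\Delta_k}$ and $l=\lceil p\rceil$. By (\ref{stop}),
$$|S_k(f)|\leq|S_k(f_l^-)|+|S_k^{A_l^c}(f_l^+-f_l^-)|+R_l+|S_k^{A_l}(f-f_l^-)|.$$
The first two terms involve at most $e^{Cp}$ functions, so Lemma \ref{one} bounds their suprema in $L^p$. The last two are bounded by (\ref{stop}) and Lemma \ref{chain}. The tail estimate follows from Markov's inequality.
\end{proof}

The exponent $2/k$ cannot be increased. If all off-diagonal correlations equal $\rho>0$, and we let $n\to\infty$ and then $\rho\to0$, then $S_k(1_{(-\infty,t]})/\sqrt{\Delta_k}$ converges in law to $c_k(t)H_k(N)$ with $N$ standard normal. The expectation can be determined for each individual matrix.

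\begin{corol}\label{size}
For every correlation matrix,
$$c\sqrt{\Gamma_k+\Gamma_{k+1}}\leq\E\sup_t|S_k(1_{(-\infty,t]})|\leq\Big\|\sup_t|S_k(1_{(-\infty,t]})|\Big\|_4\leq C\sqrt{\Gamma_k+\Gamma_{k+1}}.$$
In particular, $\E\sup_t|Z(t)|$ lies between two positive absolute constants.
\end{corol}

\begin{proof}
For even $k$ we have $\Delta_k=\Gamma_k$, and Theorem \ref{tail} gives the upper bound. For odd $k$, split off the term $c_k(t)\sum_iH_k(X_i)$, bound it by Theorem \ref{pro1}, and apply Theorem \ref{tail} with $k+1$. For the lower bound, fix $t$ with $c_k(t)c_{k+1}(t)\neq0$ and put $S=S_k(1_{(-\infty,t]})$. Then $\|S\|_2^2\geq c(\Gamma_k+\Gamma_{k+1})$, and we conclude by $\|S\|_2\leq\|S\|_1^{1/3}\|S\|_4^{2/3}$.
\end{proof}

\section{Main Theorem}

From now on all constants are absolute. For an orthogonal projection $Q$ of $\R^D$, define the factor process
$$Z_Q(t)=\E[Z(t)\mid Qg]=\frac1s\sum_{i=1}^n\bigg(\Phi\Big(\frac{t-\ip{Qv_i}{g}}{\sqrt{1-|Qv_i|^2}}\Big)-\Phi(t)\bigg),$$
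where $\Phi(x/0)=1_{\{x\geq0\}}$. Given independent standard normal variables $N_1,N_2,\dots$, define the Gaussian process
$$G_Q(f)=\sum_{j\geq1}\hat f(j)\sigma_jN_j,\qquad\sigma_j^2=\frac1{s^2}\sum_{i,i'}\big(\rho_{ii'}^j-\ip{Qv_i}{Qv_{i'}}^j\big).$$
By Theorem \ref{pro1}, $\sigma_j^2\geq0$ and $G_Q$ has the same covariance as the residual
$$Y(f)=Z(f)-\E[Z(f)\mid Qg].$$
By (\ref{var}), both have variance at most $\|f\|_2^2$. As before, the argument $t$ stands for $1_{(-\infty,t]}$. We first couple the two processes at finitely many points.

\begin{lemma}\label{couple}
Let $0<\eta\leq1$, and suppose that $\sum_i\ip{v_i}{x}^2\leq\eta s|x|^2$ for all $x\in\ker Q$. Given $t_1,\dots,t_m$, the sequence $(N_j)$ can be constructed, independent of $Qg$, so that
$$\sum_{a=1}^m\E\big(Y(t_a)-G_Q(t_a)\big)^2\leq Cm^2\eta^{1/8}.$$
\end{lemma}

\begin{proof}
Let $h=\eta^{1/8}$. Choose smooth $f_a:\R\to[0,1]$ that agree with $1_{(-\infty,t_a]}$ outside an interval of length $h$, with $|f_a'|\leq Ch^{-1}$ and $|f_a''|\leq Ch^{-2}$. Put $\zeta_a(x)=s^{-1}\sum_if_a(\ip{v_i}{x})$, and let $Q^\perp$ be the projection onto $\ker Q$. By Theorem \ref{pro1},
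$$\E|\nabla\zeta_a(g)|^2=s^{-2}\sum_{j\geq0}\widehat{f_a'}(j)^2\,\Gamma_{j+1}\leq Ch^{-2}.$$
We have $\nabla^2\zeta_a(x)=s^{-1}\sum_if_a''(\ip{v_i}{x})\,v_i\otimes v_i$ and $\lambda_1\leq s$. So the Cauchy--Schwarz inequality gives
$$\|Q^\perp\nabla^2\zeta_a(x)\|_{op}\leq Ch^{-2}s^{-1}\sqrt{\eta s\lambda_1}\leq Ch^{-2}\sqrt\eta.$$

Let $\mathcal G_t$ be generated by $Qg$ and $(Q^\perp B_r)_{r\leq t}$. In this filtration $Q^\perp B$ is a Brownian motion on $\ker Q$, and It\^o's formula gives
$$Y(f_a)=\int_0^1\ip{\psi_a(t)}{dQ^\perp B_t},\qquad\psi_a(t)=\E[Q^\perp\nabla\zeta_a(g)\mid\mathcal G_t].$$
For $t>0$, the vector $\psi_a(t)$ is a $Ch^{-2}\sqrt\eta$-Lipschitz function of the standard Gaussian vector $Qg+t^{-1/2}Q^\perp B_t$. Also $\E|\psi_a(t)|^2\leq Ch^{-2}$. Let $M(t)$ be the matrix with entries $\ip{\psi_a(t)}{\psi_b(t)}$. The Gaussian Poincar\'e inequality yields
$$\mathrm{Var}\,M_{ab}(t)\leq Ch^{-6}\eta.$$

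The martingale above has bracket $\int M\,dt$. By \cite[Theorem II.7.1$'$]{IW}, an extension of the filtered space carries an $m$-dimensional Brownian motion $\beta$ such that $(Y(f_a))_a=\int_0^1M^{1/2}d\beta$. Since $Qg$ is $\mathcal G_0$-measurable, $\beta$ is independent of $Qg$. Hence
$$\xi=\int_0^1(\E M)^{1/2}d\beta$$
is Gaussian, is independent of $Qg$, and has the covariance of $(Y(f_a))_a$.

For positive semidefinite matrices, the Powers--St\o rmer inequality \cite[Lemma 4.1]{PS} bounds $\|M_1^{1/2}-M_2^{1/2}\|_{HS}^2$ by the trace norm of $M_1-M_2$. This norm is at most the sum of the absolute values of the entries. Thus
$$\sum_a\E(Y(f_a)-\xi_a)^2=\int_0^1\E\|M^{1/2}-(\E M)^{1/2}\|_{HS}^2\,dt\leq Cm^2h^{-3}\sqrt\eta=Cm^2h.$$
Using independent randomness, draw $(N_j)$ from its conditional law given $(G_Q(f_a))_a=\xi$. Finally, replacing $f_a$ by $1_{(-\infty,t_a]}$ changes each of $Y$ and $G_Q$ by at most $\sqrt h$ in $L^2$.
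\end{proof}

The factors in the theorem are of two kinds. The leading principal components make the residual nearly Gaussian. A few of the observations themselves account for the jumps caused by large groups of nearly equal variables.

\begin{theorem}\label{main}
Let the correlation matrix be arbitrary, and let $0<\eta\leq1$. There is a deterministic set $\mathcal I$ of at most $\eta^{-2}$ indices, empty if $\lambda_1\leq\eta s$, with the following property. Let $Q$ be the orthogonal projection onto the span of
$$\{e_r:\lambda_r>\eta s\}\cup\{v_i:i\in\mathcal I\}.$$
Then $Q$ has rank at most $2\eta^{-2}$, and $(N_j)$ can be constructed, independent of $Qg$, so that
$$\Big\|\sup_{t\in\R}\big|Z(t)-Z_Q(t)-G_Q(t)\big|\Big\|_2\leq C\eta^{1/250}.$$
\end{theorem}

\begin{proof}
The bound on the rank follows from $\sum_r\lambda_r^2\leq s^2$. For $l\geq0$, let $\pi_l(t)$ be the largest of the points $\Phi^{-1}(a4^{-l})$, $0\leq a<4^l$, that does not exceed $t$. All processes are set to zero at $-\infty$.

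\emph{Step 1: oscillation of $G_Q$.} For any $Q$, we have $\E(G_Q(t)-G_Q(t'))^2\leq|\Phi(t)-\Phi(t')|$. So $G_Q\circ\Phi^{-1}$ has a continuous version on $[0,1]$, which we use. The largest increment between consecutive grid points of level $r$ has $L^4$ norm at most $C4^{r/4}2^{-r}$. Summing over $r>l$ gives
\begin{equation}\label{oscG}
\Big\|\sup_t|G_Q(t)-G_Q(\pi_l(t))|\Big\|_2\leq C2^{-l/2}.
\end{equation}
If $\eta>2^{-50}$, take $\mathcal I=\emptyset$. The theorem then follows from (\ref{oscG}) with $l=0$ and Corollary \ref{size}. Otherwise, let $l\geq1$ be the largest integer with $2^{-l}\geq\eta^{1/50}$.

\emph{Step 2: choice of $\mathcal I$.} We use Section 4 with $k=2$, $\tau=s$ and the quantile brackets. Put
$$J(t)=\sum_{i\notin A_l}1_{\{X_i\leq t\}}.$$
If $A_l^c$ is empty, let $\mathcal I=\emptyset$ and $\widetilde J=0$. This is the case when $\lambda_1\leq\eta s$, because $d_i=\sum_j\ip{v_i}{v_j}^2\leq\lambda_1$.

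Otherwise, draw $K=\lfloor\eta^{-2}\rfloor$ indices $i_1,\dots,i_K$ independently and uniformly from $A_l^c$, and put
$$\widetilde J(t)=\frac{|A_l^c|}K\sum_{r=1}^K1_{\{X_{i_r}\leq t\}}.$$
The classical DKW inequality holds for every distribution. Applied conditionally on $X$, it gives
\begin{equation}\label{sample}
\Big\|\sup_t|J(t)-\widetilde J(t)|\Big\|_2\leq C|A_l^c|K^{-1/2}\leq C2^l\eta s.
\end{equation}
By Fubini's theorem, (\ref{sample}) holds for some fixed choice of the indices. Let $\mathcal I$ be the set of these indices. Then $\widetilde J$ is a function of $Qg$.

\emph{Step 3: oscillation of $Y$.} With $h_t=1_{(\pi_l(t),t]}$, we have the identity
\begin{align*}
s\big(Z(t)-Z(\pi_l(t))\big)={}&J(t)-J(\pi_l(t))+S_2^{A_l}(h_t)\\
&+\hat h_t(1)\sum_{i=1}^nX_i-\sum_{i\notin A_l}\big(\hat h_t(0)+\hat h_t(1)X_i\big).
\end{align*}
By Lemma \ref{chain}, $\sup_t|S_2^{A_l}(h_t)|$ has $L^2$ norm at most $C2^{-l/5}s$. For the second line, use (\ref{coef}), $\|\sum_iX_i\|_2\leq s$ and $|A_l^c|\leq2^ls$. Its supremum in absolute value has $L^2$ norm at most $C2^{-l/2}s$.

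Together with (\ref{sample}), this shows that $Z(t)-Z(\pi_l(t))$ is a function of $Qg$ plus an error whose supremum norm has $L^2$ norm at most $C(2^{-l/5}+2^l\eta)$. Subtracting the conditional expectation given $Qg$ removes the first part and at most doubles this bound. Hence
\begin{equation}\label{oscY}
\Big\|\sup_t|Y(t)-Y(\pi_l(t))|\Big\|_2\leq C(2^{-l/5}+2^l\eta).
\end{equation}

\emph{Step 4: coupling.} The kernel of $Q$ lies in the span of the $e_r$ with $\lambda_r\leq\eta s$. So Lemma \ref{couple} applies to the finite grid points of level $l$, of which there are fewer than $4^l$. With (\ref{oscG}) and (\ref{oscY}) we obtain
$$\Big\|\sup_t|Y(t)-G_Q(t)|\Big\|_2\leq C\big(2^{-l/5}+2^l\eta+4^l\eta^{1/16}\big)\leq C\eta^{1/250}.\qedhere$$
\end{proof}

Taking $\eta=\sqrt{2/K}$ gives (\ref{intro}). We have not optimized the exponent $1/250$. It cannot exceed $1$: for independent variables and $\eta=1/s$ we have $Q=0$, and $Z$ has jumps of size $\eta$ while $G_Q$ is continuous.

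\section{Limit Laws for Empirical Processes under General Dependence}

In this section we consider any sequence of correlation matrices, and write $Z_n$ for the corresponding processes. The dependence of $s$, $\lambda_r$ and $v_i$ on $n$ is suppressed.

\begin{corol}\label{clt}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_1/s\to0$.
\item[(ii)] There are centered Gaussian processes $G_n$ with $\E\sup_t|Z_n(t)-G_n(t)|^2\to0$.
\item[(iii)] All subsequential limits of the finite-dimensional distributions of $(Z_n(t))_{t\in\R}$ are Gaussian.
\end{enumerate}
\end{corol}

\begin{proof}
Theorem \ref{main} with $\eta=\lambda_1/s$ has $Q=0$, so (i) implies (ii). Clearly (ii) implies (iii). Assume (iii). Step functions are dense in $L^2(\gamma)$, so by (\ref{var}) every limit law of
$$Z_n(H_2)=\frac1{\sqrt2\,s}\sum_r\lambda_r(g_r^2-1)$$
is centered Gaussian. The fourth moments of these variables are bounded. Hence $\E Z_n(H_2)^3=2\sqrt2\sum_r(\lambda_r/s)^3$ tends to zero, which gives (i).
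\end{proof}

The vanishing second order condition of \cite{DR} reads $\sum_{i\neq j}\rho_{ij}^2=o(b_n^2)$, where $b_n^2=n+|\sum_{i\neq j}\rho_{ij}|$. It implies that $s$ is of order $b_n$, and that
$$\lambda_1\leq1+\Big(\sum_{i\neq j}\rho_{ij}^2\Big)^{1/2}=o(s).$$
The Gaussian processes given by Theorem \ref{main} then have the covariance of $Z_n$, and are tight by (\ref{oscG}). Thus \cite[Theorem 3.1]{DR} holds without its fourth-order hypothesis $(H_1)$.

We turn to the remaining limits. Let $g$ now be an infinite sequence of independent standard normal variables. Theorem \ref{pro1} remains valid for tensors over $\ell^2$. Let $\mathbb B$ be the closed unit ball of $\ell^2$.

\begin{definition}[Triplet]
A triplet $(b,\Lambda,\mu)$ consists of a vector $b\in\ell^2$, a positive semidefinite Hilbert--Schmidt operator $\Lambda$, and a $\sigma$-finite measure $\mu$ on $\mathbb B\setminus\{0\}$ with $\iint\ip vw^2d\mu(v)d\mu(w)<\infty$. Its kernels are
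$$T_1=b,\qquad T_2=\Lambda+\int v^{\otimes2}d\mu,\qquad T_j=\int v^{\otimes j}d\mu\quad(j\geq3).$$
\end{definition}

For a finite measure $\nu$ on $\mathbb B$ and $j\geq2$, we have $|\int v^{\otimes j}d\nu|^2\leq\iint\ip vw^2d\nu\,d\nu$. So the integrals above exist as norm limits over increasing sets of finite measure, and they are bounded in $j$.

\begin{theorem}\label{limits}
Every sequence of correlation matrices has a subsequence along which the finite-dimensional distributions of $Z_n$ converge to those of
\begin{equation}\label{LK}
Z_\infty(t)=\sum_{j\geq1}c_j(t)I_j(T_j)+\sum_{j\geq1}c_j(t)\sigma_jN_j.
\end{equation}
Here the $T_j$ are the kernels of a triplet, $\sigma_j^2=\lim\Gamma_j/s^2-|T_j|^2$, and $(N_j)$ is independent of $g$. If $\max_i\sum_j\rho_{ij}^2=o(s)$, the convergence holds in law for the supremum norm.

Conversely, every triplet with $|T_1|^2+|T_2|^2=1$ arises in such a finite-dimensional limit, with all $\sigma_j=0$.
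\end{theorem}

The analogy with the L\'evy--Khintchine formula appears on summing the first series in (\ref{LK}). If $\Lambda=\sum_r\kappa_ru_r\otimes u_r$ is the spectral decomposition, that series equals
\begin{multline*}
-\varphi(t)\ip bg-\frac{t\varphi(t)}2\sum_r\kappa_r\big(\ip{u_r}{g}^2-1\big)\\
+\int\bigg(\Phi\Big(\frac{t-\ip vg}{\sqrt{1-|v|^2}}\Big)-\Phi(t)+\varphi(t)\ip vg\bigg)d\mu(v),
\end{multline*}
where the integral is an $L^2$ limit over sets of finite measure.

\begin{proof}
Embed $\R^D$ in $\ell^2$, and put $\mu_n=s^{-1}\sum_i\delta_{v_i}$ and $T_{j,n}=\int v^{\otimes j}d\mu_n$. Then
$$|T_{j,n}|^2=\Gamma_j/s^2\leq1,\qquad\int\ip v{e_r}^2d\mu_n=\lambda_r/s\leq1.$$
In the weak topology $\mathbb B$ is compact and metrizable. A compact subset of $\mathbb B\setminus\{0\}$ is covered by finitely many sets $\{|\ip v{e_r}|>\varepsilon\}$, each of $\mu_n$-measure at most $\varepsilon^{-2}$. We may therefore pass to a subsequence along which $\mu_n\to\mu$ vaguely on $\mathbb B\setminus\{0\}$, each $T_{j,n}$ converges weakly to some $T_j$, and each $|T_{j,n}|^2$ converges. We write the last limit as $|T_j|^2+\sigma_j^2$.

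We first identify the $T_j$. For $x\in\ell^2$, vague convergence gives $\int\ip vx^2d\mu\leq\ip{T_2x}{x}$. So $\int v^{\otimes2}d\mu$ and $\Lambda:=T_2-\int v^{\otimes2}d\mu$ both lie between $0$ and $T_2$, and are Hilbert--Schmidt. In particular $\iint\ip vw^2d\mu\,d\mu=|\int v^{\otimes2}d\mu|^2$ is finite.

Let $Q_K$ project onto the first $K$ coordinates, and consider a monomial of degree $j\geq3$ in these coordinates. The integral of its absolute value over $\{|Q_Kv|\leq2\varepsilon\}$ is at most $(2\varepsilon)^{j-2}K$, both for $\mu_n$ and for $\mu$. The set $\{|Q_Kv|\geq\varepsilon\}$ is compact. Using a continuous cutoff and letting $\varepsilon\to0$, we see that the integrals of the monomial converge. Hence $T_j=\int v^{\otimes j}d\mu$ for $j\geq3$, and the $T_j$ are the kernels of $(T_1,\Lambda,\mu)$.

Now fix $t_1,\dots,t_m$. Since $\lambda_{K+1}\leq s/\sqrt K$, Lemma \ref{couple} applies with $Q=Q_K$ and $\eta=K^{-1/2}$. It shows that $(Z_n(t_a))_a$ is within $CmK^{-1/32}$ in $L^2$ of a vector distributed as
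$$\bigg(\sum_{j\geq1}c_j(t_a)\Big(I_j(Q_K^{\otimes j}T_{j,n})+\big(|T_{j,n}|^2-|Q_K^{\otimes j}T_{j,n}|^2\big)^{1/2}N_j\Big)\bigg)_a.$$
The terms of each series are orthogonal, with norms at most $|c_j(t_a)|$, and $\sum_jc_j(t_a)^2<\infty$. We may thus let $n\to\infty$ and then $K\to\infty$ term by term. This gives (\ref{LK}).

If $\max_i\sum_j\rho_{ij}^2=o(s)$, then for fixed $l$ and large $n$ the set $A_l^c$ in the proof of Theorem \ref{main} is empty. Step 3 of that proof then gives $\|\sup_t|Z_n(t)-Z_n(\pi_l(t))|\|_2\leq C2^{-l/5}$. This is the asymptotic equicontinuity needed for convergence in the supremum norm.

For the converse, let $\mathcal T$ be the closure, under termwise norm convergence, of the sequences $(\int v^{\otimes j}d\nu)_{j\geq1}$ with $\nu$ a finite, finitely supported measure on $\mathbb B$. This is a convex cone. Letting $\varepsilon\to0$ in the measures $\varepsilon^{-1}\delta_{\varepsilon b}$ and $(\delta_{\varepsilon u}+\delta_{-\varepsilon u})/(2\varepsilon^2)$, we see that $\mathcal T$ contains
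$$(b,0,0,\dots)\quad\text{and}\quad(0,u\otimes u,0,\dots)\qquad(b,u\in\ell^2).$$
By the law of large numbers, it also contains the moment sequence of every finite measure on $\mathbb B$. Taking sums and limits, it contains the kernels of every triplet.

Given $\nu=\sum_rp_r\delta_{x_r}$ and a large integer $L$, consider the Gaussian vector with entries
$$X_{r,i}=\ip{x_r}{g}+\sqrt{1-|x_r|^2}\,\xi_{r,i},\qquad1\leq i\leq\lfloor Lp_r\rfloor,$$
where the $\xi_{r,i}$ are new independent standard normal variables. They make the entries independent given $g$. Hence, as $L\to\infty$,
$$\frac1L\sum_{r,i}\big(1_{\{X_{r,i}\leq t\}}-\Phi(t)\big)\to\sum_{j\geq1}c_j(t)I_j\Big(\int v^{\otimes j}d\nu\Big)\quad\text{in }L^2,$$
and $s^2/L^2\to|\int v\,d\nu|^2+|\int v^{\otimes2}d\nu|^2$. Now let the moment sequence of $\nu$ tend to $(T_j)$. The series on the right converge in $L^2$, because $|\int v^{\otimes j}d\nu|\leq|\int v^{\otimes2}d\nu|$ for $j\geq2$. A diagonal argument completes the proof.
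\end{proof}

The theorem determines the possible triplets exactly. We do not characterize which sequences $(\sigma_j)$ can accompany them.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{pro2}]
The $j$th Hermite coefficient of $y\mapsto f(x+\sqrt{1-r}\,y)$ is $(1-r)^{j/2}f^{(j)}(r,x)/\sqrt{j!}$. Let $(\mathcal F_r)$ be the filtration of $\beta$. Parseval's identity gives
$$\E[f(\beta_1)^2\mid\mathcal F_r]=\sum_{j\geq0}\frac{(1-r)^j}{j!}f^{(j)}(r,\beta_r)^2.$$
The same identity for $f^{(k)}(t,\cdot)$ on the time interval $[r,t]$ reads
$$\E[f^{(k)}(t,\beta_t)^2\mid\mathcal F_r]=\sum_{j\geq0}\frac{(t-r)^j}{j!}f^{(k+j)}(r,\beta_r)^2.$$
Since $\int_r^1\frac{(t-r)^j}{j!}w_k(t)\,dt=\frac{(1-r)^{k+j}}{(k+j)!}$, we obtain
$$\E\Big[\int_r^1f^{(k)}(t,\beta_t)^2w_k(t)\,dt\Bigm|\mathcal F_r\Big]\leq\E[f(\beta_1)^2\mid\mathcal F_r].$$
The right side is at most $1$, and it equals $\|f\|_2^2$ at $r=0$. Write $\Theta^q$ as $q!$ times an integral over $t_1<\dots<t_q$, and condition successively at $t_{q-1},\dots,t_1,0$. This gives $\E\Theta^q\leq q!\,\|f\|_2^2$. Summing the exponential series gives $\E e^{\Theta/2}\leq2$.
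\end{proof}

\begin{proof}[Proof of Theorem \ref{pro3}]
For $h\in\R^D$ and suitable signs $\varepsilon_i$,
$$\sum_i|\ip h{v_i}|^k=\Big\langle h^{\otimes k},\sum_i\varepsilon_iv_i^{\otimes k}\Big\rangle\leq|h|^k\sqrt{\Delta_k}.$$
Average over $h\sim\mathcal N(0,M)$. The left side becomes $\|H_1\|_k^k\sum_i\ip{Mv_i}{v_i}^{k/2}$, and $\E|h|^k\leq C_k(\tr M)^{k/2}$.
\end{proof}

\end{document}
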